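# Discrimination of several channels by adaptive methods: exact error exponents when the horizon is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive choice of inputs does not improve the error exponents for discriminating two classical channels. We study what replaces this theorem for $M$ channels with finite output sets and uniformly bounded likelihood ratios. For adaptive methods that are not told the number of channel uses in advance, we determine the whole region of achievable error exponents. The answer is a single-letter formula in terms of convex subsets of the probability simplex, and it also covers finite composite hypotheses. Knowing the number of uses enlarges the region by a factor of at most two, and it strictly helps for some triples of channels. For $M$ simple hypotheses, the supremum of the ratio of the adaptive to the non-adaptive Chernoff exponent is exactly $\binom M2$. We also give three qubit states for which one-way communication improves the exponent.

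**Index Terms:** Multiple hypothesis testing, channel discrimination, controlled sensing, Chernoff bound, Hoeffding bound, approachability, one-way LOCC.

## I. Introduction

Identifying an unknown channel from a finite list is a basic problem of experimental design. The observer may fix the inputs beforehand (the *non-adaptive* method) or choose each input from the preceding data (the *adaptive* method). Hayashi [1] proved that, for two channels, both methods have the same Stein, Chernoff, Hoeffding and Han–Kobayashi bounds.

For three or more channels the situation is different. Nitinawarat, Atia and Veeravalli [2] determined the non-adaptive Chernoff exponent and showed by an example that adaptation can improve it. For the adaptive exponent they gave upper and lower bounds, which do not agree in general. Naghshvar and Javidi [3] studied the gains from adaptation and from variable stopping times. Bergh, Datta and Salzmann [4] showed that adaptation can improve the Stein exponent for composite hypotheses. Exact values are known for special families, notably Berlekamp's zero-rate exponent of the binary symmetric channel with feedback [5]. We know of no single-letter formula for a general family.

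In this paper we separate two kinds of adaptive method. A method with *known horizon* may use the total number $n$ of channel uses when it chooses its inputs. A *horizon-free* method follows one input rule and must be reliable whenever it is interrupted. For two channels the distinction has no effect, because the optimal method of [1] repeats one input.

Our main result is the exact region of exponents of horizon-free methods, for any finite family of channels with finite output sets and bounded likelihood ratios. It consists of an explicit strategy and a matching lower bound on the error probabilities. The result also determines the region for a known horizon within a factor of two, for every $M$. We do not obtain a general formula for a known horizon, and we prove that the answer there can be strictly larger. Finally, we measure how far the conclusion of [1] can fail. For $M$ simple hypotheses, the best possible bound on the gain from adaptation is the factor $\binom M2$, whether or not the horizon is known.

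As in [1], the results apply to quantum states that are measured one copy at a time. For two states, one-way communication does not improve the exponent. For three symmetric qubit states, we show that horizon-free one-way communication improves it by a factor tending to $3/2$ as the states approach the completely mixed state.

Several of our tools come from earlier work. Steering a vector of log-likelihoods is an instance of Blackwell's approachability [6]. Spinat [7] showed that a closed approachable set contains a subset satisfying Blackwell's condition, and Vieille [8] studied the version with known horizon. Regularized potentials are standard in online learning [9], and Lemma 1 uses the stability argument for viscosity solutions [10]. The new step is the reduction of this non-convex problem to one convex set for each hypothesis. The switching argument in Theorem 3 and the use of games with lies in Section IV follow Berlekamp [5].

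Section II reviews the case of two channels, and Section III states the results. Section IV gives examples, and Section V treats quantum states. Sections VI and VII prove the direct and converse parts of the main theorem. Section VIII proves the bounds for a known horizon.

## II. Notation and discrimination of two channels

Let $W^1,\dots,W^M$ be channels with an arbitrary common input set $\mathcal X$. For each input $x$, the output distributions $W^i_x$ are strictly positive on a finite set $\mathcal Y_x$. Throughout the paper we assume that, for some constant $L>0$,

$$
W^i_x(y)\le e^{L}\,W^j_x(y)\qquad\text{for all } i,j,x,y. \tag{1}
$$

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $D(\cdot\|\cdot)$ is the relative entropy, and $\mathbf 1=(1,\dots,1)$. Let $\Delta\subset\mathbb R^M$ be the probability simplex, with vertices $e_1,\dots,e_M$. For $p\in\Delta$, define

$$
H_x(p):=-\log\sum_{y}\prod_{i=1}^M W^i_x(y)^{p_i},\qquad H(p):=\sup_{x\in\mathcal X}H_x(p).
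$$

Each $H_x$ is concave and nonnegative, and vanishes at the vertices. By (1), $|H(p)-H(q)|\le L\sum_i|p_i-q_i|$. Thus $H$ is continuous, but it need not be concave.

For the two channels $W^i$ and $W^j$, Hayashi's results [1, Theorem 2 and Corollary 2] read as follows. Positive exponents $r_i,r_j$ of the two error probabilities are achievable adaptively if and only if

$$
s r_i+(1-s)r_j\le H(se_i+(1-s)e_j)\quad\text{for some } s\in[0,1]. \tag{2}
$$

The optimal exponent of the sum of the two error probabilities is

$$
C_{ij}:=\max_{0\le s\le1}H(se_i+(1-s)e_j).
$$

Non-adaptive methods achieve the same values. We put $C_{\rm pair}:=\min_{i\ne j}C_{ij}$.

If there is only one input, $C_{\rm pair}$ is also the optimal exponent for discriminating all $M$ hypotheses [11]. In that case only the edges of $\Delta$ matter. When inputs can be chosen, the interior of $\Delta$ matters as well.

## III. Main result: Adaptive method for several channels

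Partition $\{1,\dots,M\}$ into nonempty classes $J_1,\dots,J_K$, where $K\ge2$. The task is to name the class that contains the unknown channel. We speak of *simple hypotheses* when $K=M$ and $J_k=\{k\}$.

An input rule draws each input from a finitely supported distribution depending on the preceding inputs and outputs. After $n$ uses, a possibly randomized decision names a class. Let $\epsilon_{i,n}$ be the probability of naming a wrong class when the channel is $W^i$. We consider three kinds of method.

- An **adaptive method with known horizon** (ad) has an input rule and a decision for each $n$.
- A **horizon-free adaptive method** (hf) has one infinite input rule, and a decision for each $n\ge0$.
- A **non-adaptive method** (na) chooses, for each $n$, a possibly random input sequence before seeing any output.

A vector $r\in[0,\infty)^M$ is *achievable* by a kind of method if, for every $\delta>0$, some method of that kind satisfies

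$$
\epsilon_{i,n}\le e^{-n(r_i-\delta)}\quad\text{for all } i \text{ and all sufficiently large } n.
$$

The sets of achievable vectors are denoted by $\mathcal R_{\rm ad},\mathcal R_{\rm hf},\mathcal R_{\rm na}$. They extend the Hoeffding bound. The largest $E$ for which $E\mathbf 1$ is achievable is denoted by $C_{\rm ad},C_{\rm hf},C_{\rm na}$, respectively. These numbers extend the Chernoff bound.

Boundaries and neighborhoods of subsets of $\Delta$ are taken relative to $\Delta$. The face opposite to the class $J_k$ is

$$
F_k:=\{p\in\Delta:\ p_i=0\text{ for all } i\in J_k\}.
$$

A family $\mathbf A=(A_1,\dots,A_K)$ is *admissible* if each $A_k$ is closed and convex, and $F_k\subset A_k\subset\Delta$. Its *wall* is the nonempty compact set

$$
\Gamma(\mathbf A):=\partial A_1\cup\dots\cup\partial A_K\cup(A_1\cap\dots\cap A_K).
$$

There is a canonical admissible family for each $r$. Define the open set

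$$
T_r:=\{p\in\Delta:\ H(p)<p\cdot r\}.
$$

Call a set *saturated* if it contains every connected component of $T_r$ that it meets. Intersections of saturated sets are saturated. Hence there is a smallest closed, convex, saturated set $A_k(r)$ containing $F_k$.

**Theorem 1.** *Assume (1). For $r\in[0,\infty)^M$, the following are equivalent.*

*(a) $r\in\mathcal R_{\rm hf}$.*

*(b) Some admissible family $\mathbf A$ satisfies $p\cdot r\le H(p)$ for all $p\in\Gamma(\mathbf A)$.*

*(c) $T_r\cap A_1(r)\cap\dots\cap A_K(r)=\emptyset$.*

*When these conditions hold, a deterministic horizon-free method satisfies*

$$
\epsilon_{i,n}\le\exp\!\big(-nr_i+(b^2+3)\sqrt n\big)\quad\text{for all } i,n,\qquad b:=|r|+L\sqrt M. \tag{3}
$$

The equivalence of (b) and (c) is elementary. Since the components of $T_r$ are open, a closed set is saturated exactly when its boundary avoids $T_r$. Thus (c) gives (b) with $A_k=A_k(r)$. Conversely, the sets in (b) are saturated, so they contain the sets $A_k(r)$, and (c) follows. Sections VI and VII prove the remaining assertions.

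**Corollary 1.** *Under (1),*

$$
C_{\rm hf}=\max_{\mathbf A\ \text{admissible}}\ \min_{p\in\Gamma(\mathbf A)}H(p).
$$

For $M=2$, every single point of $\Delta$ is a wall, so condition (b) reduces to (2). For larger $M$, the following two tests are convenient.

**Corollary 2.** *Assume (1), and consider simple hypotheses.*

*(i) For $0\le s\le1/M$,*

$$
C_{\rm hf}\ge\min\{H(p):\ p_k=s\text{ for some }k\}.
$$

*(ii) Let $s_0\in[0,1]$. Suppose that $H(se_k+(1-s)e_j)<E$ for all $j\ne k$ and $0\le s\le s_0$. Suppose also that $H<E$ on a connected set that meets $\{p:p_k\le s_0\}$ for every $k$. Then $C_{\rm hf}<E$.*

*Proof.* For (i), take $A_k=\{p:p_k\le s\}$. The intersection of these sets is empty when $s<1/M$, and is the center of $\Delta$ when $s=1/M$.

For (ii), put $r=E\mathbf 1$. For each $j\ne k$, the set $A_k(r)$ contains $e_j$, so by saturation it contains $s_0e_k+(1-s_0)e_j$. By convexity it contains $\{p:p_k\le s_0\}$. By saturation again, it contains the given connected set. Hence (c) fails. ∎

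Next we turn to a known horizon.

**Theorem 2.** *Under (1),*

$$
\mathcal R_{\rm hf}\subset\mathcal R_{\rm ad}\subset2\,\mathcal R_{\rm hf}. \tag{4}
$$

*There are three channels, with three inputs and binary outputs, for which $C_{\rm hf}<C_{\rm ad}$ under simple hypotheses.*

In some cases the next bound removes the factor two.

**Theorem 3.** *Assume (1), and consider simple hypotheses. Suppose that $p\in\Delta$, $\kappa\ge0$ and $E$ satisfy $H(p)\le E$ and*

$$
H(se_k+(1-s)e_j)\le E+\kappa(s-p_k)\quad\text{for all } j\ne k,\ s\in[0,1]. \tag{5}
$$

*Then $C_{\rm ad}\le E$.*

The last theorem gives the largest possible gain from adaptation.

**Theorem 4.** *For $M$ simple hypotheses satisfying (1),*

$$
C_{\rm hf}\le C_{\rm ad}\le C_{\rm pair}\le\binom M2C_{\rm na}. \tag{6}
$$

*For every $M\ge3$, there are strictly positive channels on finite alphabets for which $C_{\rm hf}/C_{\rm na}$ is arbitrarily close to $\binom M2$.*

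## IV. Examples

All hypotheses in this section and the next are simple.

### A. Search among $M$ cells

One of $M$ cells contains a target, and each input inspects one cell. The output distribution is $P$ if the target is there and $\overline P$ otherwise. Both are strictly positive on a finite set. This is a classical model of search; see, for example, [12]. We have

$$
H(p)=\max_kh(p_k),\qquad h(s):=-\log\sum_yP(y)^s\,\overline P(y)^{1-s}.
$$

We claim that

$$
C_{\rm hf}=\max\Big\{\max_{0\le s\le\frac1M}h(s),\ \ \max_{\frac1M\le s\le\frac1{M-1}}\min\big[h(s),\,h((M-1)s)\big]\Big\}. \tag{7}
$$

The first term is achievable by Corollary 2(i). For the second, use the same corollary with the threshold $1-(M-1)s$. When one coordinate has this value, the largest of the others lies in $[s,(M-1)s]$. Concavity of $h$ then gives the bound.

Conversely, let $E$ exceed the right side of (7). If $h<E$ everywhere, Corollary 2(ii) applies at once. Otherwise $\{s:h(s)\ge E\}$ is an interval $[\alpha,\alpha']\subset(0,1)$, and the choice of $E$ forces $\alpha>1/M$ and $\alpha'<(M-1)\alpha$. We can therefore choose $s_0\ge0$ with

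$$
1-(M-1)\alpha<s_0<\min\{\alpha,\,1-\alpha'\}.
$$

The edge condition of Corollary 2(ii) holds for this $s_0$. Moreover, $H<E$ on the convex set $\{p:\max_ip_i<\alpha\}$. For every $k$, this set contains the point with $p_k=s_0$ and all other coordinates equal. Hence $C_{\rm hf}<E$, which proves (7).

Here $C_{\rm pair}=\max h$ does not depend on $M$, whereas (4) and (7) give $C_{\rm ad}\le2h'(0)/(M-1)$. So (4) can improve the pairwise bound by a factor of order $M$.

If $h(s)\ge h(1-s)$ on $[0,1/2]$, we also obtain the exact exponent for a known horizon:

$$
C_{\rm ad}=C_{\rm hf}=\max_{0\le s\le1/M}h(s). \tag{8}
$$

When $h'(1/M)\le0$, the right side equals $C_{\rm pair}$, so (8) follows from (6) and (7). Otherwise, let $\tau$ be the tangent line of $h$ at $1/M$. It is increasing and dominates $h$. It also dominates $h(1-s)$: for $s\le1/2$ this follows from the assumption, and for $s\ge1/2$ from $h(1-s)\le\tau(1-s)\le\tau(s)$. Theorem 3, with uniform $p$, $E=h(1/M)$ and $\kappa=h'(1/M)$, gives (8). For $M=3$ and binary symmetric noise, (8) is Berlekamp's exponent [5].

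### B. The largest gain from adaptation

The remaining examples are defined through costs. Let $\mathcal X$ and $\mathcal Y$ be finite, and let $c_i(x,y)\ge0$ satisfy $\min_yc_i(x,y)=0$ for all $i,x$. For $\beta>0$, put

$$
W^i_x(y):=\frac{e^{-\beta c_i(x,y)}}{\sum_{y'}e^{-\beta c_i(x,y')}}.
$$

The denominator lies in $[1,|\mathcal Y|]$. Therefore

$$
|H(p)-\beta H_\infty(p)|\le\log|\mathcal Y|,\qquad H_\infty(p):=\max_x\min_y\sum_ip_ic_i(x,y). \tag{9}
$$

We now prove the second part of Theorem 4. Let $M\ge3$ and $N:=\binom M2$. Let both the inputs and the outputs be the two-element subsets of $\{1,\dots,M\}$. Writing $[\,\cdot\,]$ for an indicator, set

$$
c_i(x,y):=M\,[i\notin y]+[y=x].
$$

Since $M\ge3$, some output has cost zero for each $i$ and $x$.

Suppose that a coordinate of $p$ equals $1/M$. Then its two largest coordinates are at least $1/M$. Let $x$ consist of their indices. The output $y=x$ has mean cost at least one. So does every other output, because it omits an element of $x$. Thus $H_\infty(p)\ge1$, and Corollary 2(i) gives

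$$
C_{\rm hf}\ge\beta-\log N.
$$

On the other hand, any fixed input sequence uses some pair $\{i,j\}$ at most $n/N$ times. The constant output sequence $\{i,j\},\dots,\{i,j\}$ has probability at least $N^{-n}e^{-\beta n/N}$ under both $W^i$ and $W^j$. This number is therefore a lower bound on the sum of all error probabilities, and it remains one after averaging over random input sequences. Hence

$$
C_{\rm na}\le\beta/N+\log N.
$$

Together with (6), these bounds give $C_{\rm hf}/C_{\rm na}\to N$ as $\beta\to\infty$.

### C. Knowledge of the horizon can help

We prove the second part of Theorem 2. Let $M=3$. The input $x\in\{1,2,3\}$ asks whether the channel is $W^x$, and the cost vectors $(c_1,c_2,c_3)$ are as follows.

| input | output "no" | output "yes" |
|---|---|---|
| 1 | $(6,0,0)$ | $(0,\frac65,\frac65)$ |
| 2 | $(0,3,0)$ | $(3,0,3)$ |
| 3 | $(0,0,3)$ | $(3,3,0)$ |

Input 1 contributes $\min\{6p_1,\frac65(1-p_1)\}\le1$ to $H_\infty(p)$. An input $x\in\{2,3\}$ contributes $3\min\{p_x,1-p_x\}$. Hence $H_\infty\le1$ at the center of $\Delta$ and at all points $se_k+(1-s)e_j$ with $s\le1/3$. Corollary 2(ii) with $s_0=1/3$, together with (9), gives

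$$
C_{\rm hf}\le\beta+\log2. \tag{10}
$$

Let $z_i$ be the accumulated cost of channel $i$. We give a strategy that, for any positive integer $N$, makes two of the three costs at least $21N$ within $20N+3$ uses, whatever the outputs. Call $d_i:=\max\{21N-z_i,0\}$ the *deficit* of $i$.

The strategy uses a *finishing procedure*: while at least two deficits are positive, apply an input $x\in\{2,3\}$ with $d_x>0$. Each use lowers $d_1+d_2+d_3$ by at least three or makes a deficit vanish. So the procedure ends within $(d_1+d_2+d_3)/3+2$ uses.

First apply each of the inputs 2 and 3 exactly $6N$ times. Let $\theta_2,\theta_3$ be the numbers of answers "yes", and let $\theta:=\theta_2+\theta_3$. Then

$$
z_1=3\theta,\qquad z_2=18N-3\theta_2+3\theta_3,\qquad z_3=18N+3\theta_2-3\theta_3.
$$

*Case $\theta\ge N$.* The three costs sum to at least $39N$, and any two sum to at least $18N$. Whichever deficits are positive, their sum is thus at most $24N$. The finishing procedure needs at most $8N+2$ further uses.

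*Case $\theta<N$.* Now $d_1=21N-3\theta$, and $d_2,d_3\le d:=3N+3\theta$. Apply input 1 until "no" has occurred $\lceil d_1/6\rceil$ times or "yes" has occurred $\lceil5d/6\rceil$ times. In the latter event the goal has been reached. In the former event the first deficit has vanished, and "yes" has occurred $m<5d/6$ times. The finishing procedure then needs at most

$$
\tfrac23\big(d-\tfrac65m\big)+2\le\tfrac56d-m+2
$$

uses. In both events, the number of uses after the first $12N$ is at most

$$
\tfrac16(21N-3\theta)+\tfrac56d+3=6N+2\theta+3\le8N+3.
$$

For a given large $n$, take $N=\lfloor(n-3)/20\rfloor$, choose any remaining inputs arbitrarily, and name a channel of least cost. Under a rejected channel, each output sequence has probability at most $e^{-21\beta N}$. There are $2^n$ output sequences, so

$$
C_{\rm ad}\ge\tfrac{21}{20}\beta-\log2.
$$

This exceeds the bound (10) when $\beta\ge28$.

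## V. Application to adaptive quantum state discrimination

Let $\rho_1,\dots,\rho_M$ be invertible states on a finite-dimensional system. In one-way LOCC, each copy is measured once, by a POVM chosen from the earlier outcomes. We allow all POVMs with finitely many outcomes. Following [1], regard a POVM $x=\{\Pi_y\}$ as an input and put $W^i_x(y)=\operatorname{Tr}\rho_i\Pi_y$. Invertibility implies (1), so the results of Section III apply.

Consider the qubit states $\rho_i=(I+\gamma\,v_i\cdot\vec\sigma)/2$, where $v_1,v_2,v_3$ are coplanar unit vectors at mutual angles $2\pi/3$. We show that, as $\gamma\downarrow0$,

$$
C_{\rm na}=\tfrac{6}{32}\gamma^2+O(\gamma^3),\qquad C_{\rm hf}=\tfrac{9}{32}\gamma^2+O(\gamma^3),\qquad C_{\rm pair}=\tfrac{12}{32}\gamma^2+O(\gamma^3). \tag{11}
$$

Write $\Pi_y=m_y(I+u_y\cdot\vec\sigma)$, where $\sum_ym_y=1$, $\sum_ym_yu_y=0$ and $|u_y|\le1$. Then $W^i_x(y)=m_y(1+\gamma u_y\cdot v_i)$. Taylor expansion gives, uniformly in $x$ and $p$,

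$$
H_x(p)=\frac{\gamma^2}{2}\sum_ym_y\operatorname{Var}_{i\sim p}(u_y\cdot v_i)+O(\gamma^3).
$$

Let $\Sigma_p$ be the $2\times2$ covariance matrix of the vectors $v_i$ under $p$. The leading term is maximized by a projective measurement along a top eigenvector of $\Sigma_p$, so

$$
H(p)=\frac{\gamma^2}{2}\lambda_{\max}(\Sigma_p)+O(\gamma^3).
$$

On an edge, $\lambda_{\max}=3s(1-s)$. This gives the value of $C_{\rm pair}$.

In general, $\operatorname{Tr}\Sigma_p=3(p_1p_2+p_2p_3+p_3p_1)$ and $\det\Sigma_p=\frac{27}4p_1p_2p_3$. It follows that

$$
\det\Big(\tfrac9{16}I-\Sigma_p\Big)=\tfrac{27}4\big(p_1-\tfrac14\big)\big(p_2-\tfrac14\big)\big(p_3-\tfrac14\big).
$$

Thus $\lambda_{\max}\ge9/16$ whenever a coordinate equals $1/4$. Corollary 2(i) gives the lower bound on $C_{\rm hf}$ in (11).

At $p=(s,\frac{1-s}2,\frac{1-s}2)$, the eigenvalues are $\frac94s(1-s)$ and $\frac34(1-s)$. Both are at most $9/16$ for $s\ge1/3$. By symmetry, $\lambda_{\max}\le9/16$ on the three segments joining the center to the vertices. Corollary 2(ii) with $s_0=0$ gives the matching upper bound.

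It remains to find $C_{\rm na}$. The POVM with $m_y=1/3$ and $u_y=v_y$ has $H_x=\frac3{16}\gamma^2+O(\gamma^3)$ at the midpoint of each edge. Repeating it achieves this exponent, by the Bhattacharyya bound. For the converse, fix any $n$ POVMs. Since $\sum_{i<j}(u\cdot(v_i-v_j))^2\le9/2$ for $|u|\le1$, there is a pair $i,j$ for which

$$
S_x:=\sum_ym_y\big(u_y\cdot(v_i-v_j)\big)^2
$$

has average at most $3/2$ over these POVMs. For $Q_x=(W^i_x+W^j_x)/2$, both $D(Q_x\|W^i_x)$ and $D(Q_x\|W^j_x)$ equal $\gamma^2S_x/8+O(\gamma^3)$. Lemma 3 in Section VIII now gives an error bound that is uniform in the POVMs. Hence $C_{\rm na}\le\frac3{16}\gamma^2+O(\gamma^3)$, which completes (11).

## VI. Proof of the direct part of Theorem 1

Define the vector

$$
\ell(x,y):=\big(r_i+\log W^i_x(y)\big)_{i=1}^M.
$$

Both parts of the proof use the following two facts. First,

$$
\sum_ye^{p\cdot\ell(x,y)}=e^{p\cdot r-H_x(p)}\qquad(p\in\Delta). \tag{12}
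$$

Second, by (1),

$$
\ell(x,y)=\ell^\circ(x,y)+\big(\log W^1_x(y)\big)\mathbf 1,\qquad|\ell^\circ(x,y)|\le b. \tag{13}
$$

Let $\mathbf A$ satisfy (b). For $\lambda\ge0$ and $\zeta\in\mathbb R^M$, put

$$
U_{k,\lambda}(\zeta):=\max_{q\in A_k}\Big\{q\cdot\zeta-\frac\lambda2|q|^2\Big\},\qquad U_\lambda(\zeta):=\min_kU_{k,\lambda}(\zeta).
$$

Fix $\lambda>0$ and $\zeta$. Let $k$ attain the minimum, and let $p$ be the unique maximizer in $A_k$.

We claim that $p\in\Gamma(\mathbf A)$. This is clear if $p\in\partial A_k$. Otherwise $p$ is a local maximizer on $\Delta$ of a strictly concave function, and so it is the unique global maximizer. Then $U_{j,\lambda}(\zeta)\le U_{k,\lambda}(\zeta)$ for every $j$, and the choice of $k$ forces equality. By uniqueness of the global maximizer, $p$ belongs to every $A_j$. This proves the claim.

By (b), we can now choose an input $x=x(\zeta,\lambda)$ with

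$$
H_x(p)\ge p\cdot r-1/\lambda. \tag{14}
$$

Optimality of $p$ in the convex set $A_k$ gives

$$
q\cdot\zeta-\frac\lambda2|q|^2\le U_\lambda(\zeta)-\frac\lambda2|q-p|^2\qquad(q\in A_k).
$$

Since $(q-p)\cdot\mathbf 1=0$, it follows from (13) that, for $\ell=\ell(x,y)$,

$$
\begin{aligned}
U_\lambda(\zeta+\ell)\le U_{k,\lambda}(\zeta+\ell)
&\le U_\lambda(\zeta)+p\cdot\ell+\max_{q\in A_k}\Big\{(q-p)\cdot\ell^\circ-\frac\lambda2|q-p|^2\Big\}\\
&\le U_\lambda(\zeta)+p\cdot\ell+\frac{b^2}{2\lambda}.
\end{aligned}
$$

Combining this with (12) and (14), we obtain

$$
\sum_ye^{U_\lambda(\zeta+\ell(x,y))}\le\exp\Big(U_\lambda(\zeta)+\frac{b^2+2}{2\lambda}\Big). \tag{15}
$$

The method starts from $\zeta(0)=0$. At step $t$ it applies the input $x_t=x(\zeta(t-1),\sqrt t)$, observes $y_t$, and sets $\zeta(t)=\zeta(t-1)+\ell(x_t,y_t)$. If it is interrupted at time $n$, it names a class $k$ that minimizes $U_{k,\sqrt n}(\zeta(n))$. The input rule does not involve $n$.

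Let

$$
S_t:=\sum_{y_1,\dots,y_t}\exp U_{\sqrt t}(\zeta(t)),\qquad S_0=1.
$$

The function $U_\lambda$ is nonincreasing in $\lambda$. Hence (15) gives $S_t\le e^{(b^2+2)/(2\sqrt t)}S_{t-1}$, and so $S_n\le e^{(b^2+2)\sqrt n}$.

If the named class $J_k$ does not contain $i$, then $e_i\in F_k\subset A_k$. In that event,

$$
\zeta_i(n)\le U_{\sqrt n}(\zeta(n))+\sqrt n/2.
$$

Finally, $e^{\zeta_i(n)}$ is $e^{nr_i}$ times the probability of the output sequence under $W^i$. Summing over the sequences on which the decision is wrong gives $e^{nr_i}\epsilon_{i,n}\le e^{\sqrt n/2}S_n$. This proves (3), and hence (a). ∎

## VII. Proof of the converse part of Theorem 1

Assume that $r\in\mathcal R_{\rm hf}$. We first extract a limiting value function from the methods that achieve $r$. We then construct an admissible family from its sublevel set. Put

$$
g(\zeta):=\min_k\max_{i\notin J_k}\zeta_i.
$$

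**Lemma 1.** *There is a function $w:\mathbb R^M\to\mathbb R$ with the following properties.*

*(i) $w$ is nondecreasing in each coordinate, and $w(\zeta+t\mathbf 1)=w(\zeta)+t$ for real $t$. In particular, $w$ is 1-Lipschitz in the maximum norm.*

*(ii) $w(0)=0$ and $w\ge g$.*

*(iii) Let $\xi,q\in\mathbb R^M$ and $\mu\ge0$. If*

$$
w(\zeta)\ge w(\xi)+q\cdot(\zeta-\xi)-\mu|\zeta-\xi|^2 \tag{16}
$$

*for all $\zeta$ near $\xi$, then $q\in\Delta\setminus T_r$.*

*Proof.* For $\delta>0$, define

$$
V_\delta(\zeta):=\inf\ \sum_{n=0}^\infty\sum_{i=1}^Me^{\zeta_i+n(r_i-\delta)}\,\epsilon_{i,n},
$$

where the infimum is over all horizon-free methods. It is finite because $r$ is achievable. The term $n=0$ shows that $V_\delta\ge e^{g}$. The function $\log V_\delta$ has property (i).

Now omit the term $n=0$ and condition on the first input and output. What remains of the method is again a horizon-free method. Therefore

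$$
V_\delta(\zeta)\ge e^{-\delta}\inf_x\sum_yV_\delta\big(\zeta+\ell(x,y)\big). \tag{17}
$$

For $m=1,2,\dots$, put

$$
v_m:=\log V_{1/m},\qquad\lambda_m:=m(1+v_m(0)),\qquad w_m(\zeta):=\frac{v_m(\lambda_m\zeta)}{\lambda_m}.
$$

Since $v_m(0)\ge0$, we have $\lambda_m\to\infty$ and $w_m(0)\to0$. Each $w_m$ satisfies (i) and $w_m\ge g$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a function $w$ satisfying (i) and (ii). We restrict $m$ to this subsequence.

Assume (16). Substituting $\zeta=\xi-te_i$ and $\zeta=\xi\pm t\mathbf 1$, and letting $t\downarrow0$, shows that $q\in\Delta$. Put

$$
\varphi(\zeta):=q\cdot\zeta-(\mu+1)|\zeta-\xi|^2.
$$

On a small closed ball around $\xi$, the function $w-\varphi$ has its unique minimum at $\xi$. Hence minimizers $\xi_m$ of $w_m-\varphi$ on this ball converge to $\xi$. For large $m$ and all vectors $a$ with $|a|\le b$, minimality gives

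$$
v_m(\lambda_m\xi_m+a)-v_m(\lambda_m\xi_m)\ \ge\ \lambda_m\big[\varphi(\xi_m+a/\lambda_m)-\varphi(\xi_m)\big]\ \ge\ q\cdot a-\eta_m,
$$

where $\eta_m\to0$ does not depend on $a$.

Adding $t\mathbf 1$ to $a$ adds $t$ to both the first and the last expression. By (13), the inequality between these two therefore holds for every $a=\ell(x,y)$. Apply (17) at $\zeta=\lambda_m\xi_m$ and use (12):

$$
1\ \ge\ e^{-1/m-\eta_m}\inf_x\sum_ye^{q\cdot\ell(x,y)}\ =\ \exp\big(-1/m-\eta_m+q\cdot r-H(q)\big).
$$

In the limit, $H(q)\ge q\cdot r$. That is, $q\notin T_r$. ∎

Define

$$
Z:=\{\zeta:\ w(\zeta)\le0\},\qquad Z_k:=\{\zeta\in Z:\ \zeta_i\le0\text{ for all }i\notin J_k\}.
$$

Since $w\ge g$, the sets $Z_k$ cover $Z$. Since the classes are disjoint, we have the implication

$$
\zeta\in Z\ \text{ and }\ \zeta_i>0\text{ for some }i\in J_k\quad\Longrightarrow\quad\zeta\in Z_k. \tag{18}
$$

Our candidate family is

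$$
A_k:=\{p\in\Delta:\ p\cdot\zeta\le0\text{ for all }\zeta\in Z_k\}.
$$

Each $A_k$ is closed and convex and contains $F_k$, so the family is admissible. We must show that its wall avoids $T_r$.

**Lemma 2.** *Every point of $A_k\cap T_r$ is an interior point of $A_k$.*

*Proof.* Let $p\in A_k\cap T_r$. Choose $\eta>0$ so that every $q\in\Delta$ with $|q-p|\le\eta$ lies in $T_r$. We claim that

$$
p\cdot\zeta^0+\frac\eta9\max_i\zeta^0_i\le0\qquad\text{for all }\zeta^0\in Z_k. \tag{19}
$$

This is clear if $\zeta^0$ has no positive coordinate. Otherwise, replacing $\zeta^0$ by $\zeta^0-w(\zeta^0)\mathbf 1$ does not decrease the left side, and the new point lies in $Z_k$ by (18). So we may assume $w(\zeta^0)=0$. The number $a:=\max_i\zeta^0_i$ is positive and is attained at an index $i\in J_k$.

Let $\zeta$ lie in the ball $|\zeta-\zeta^0|\le a/3$. Then $|w(\zeta)|\le a/3$. The point $\zeta-w(\zeta)\mathbf 1$ belongs to $Z$, and its $i$-th coordinate is at least $a/3$. By (18) it belongs to $Z_k$. Since $p\in A_k$, we conclude that

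$$
w(\zeta)-p\cdot\zeta\ge0\quad\text{on this ball.} \tag{20}
$$

Let $\xi$ minimize, over the ball, the function

$$
f(\zeta):=w(\zeta)-p\cdot\zeta+\frac\eta a|\zeta-\zeta^0|^2.
$$

If $\xi$ were an interior point of the ball, (16) would hold with $\mu=\eta/a$ and $q=p-\frac{2\eta}a(\xi-\zeta^0)$. Lemma 1 would then give $q\in\Delta\setminus T_r$, although $|q-p|\le2\eta/3$. This contradicts the choice of $\eta$. Hence $|\xi-\zeta^0|=a/3$, and (20) gives

$$
-p\cdot\zeta^0=f(\zeta^0)\ge f(\xi)\ge\frac{\eta a}9.
$$

This proves (19).

By (19), the point $(p+\frac\eta9q')/(1+\frac\eta9)$ belongs to $A_k$ for every $q'\in\Delta$. These points form the set

$$
\Big\{q\in\Delta:\ q_i\ge\frac{p_i}{1+\eta/9}\ \text{ for all }i\Big\},
$$

which is a neighborhood of $p$ in $\Delta$. ∎

Lemma 2 shows that each $\partial A_k$ avoids $T_r$. Finally, let $p\in A_1\cap\dots\cap A_K$. Then $p\cdot\zeta\le0$ on all of $Z$. Applying this to $\zeta-w(\zeta)\mathbf 1$ gives $w(\zeta)\ge p\cdot\zeta$ for every $\zeta\in\mathbb R^M$. Since $w(0)=0$, this is (16) with $\xi=0$, $q=p$ and $\mu=0$. Hence $p\notin T_r$. The whole wall thus avoids $T_r$, which is condition (b). ∎

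## VIII. Proofs of the bounds for a known horizon

**Proof of (4).** The first inclusion is immediate. For the second, let $r\in\mathcal R_{\rm ad}$ and $\delta>0$. Choose $m\ge(\log2)/\delta$ and a strategy for $m$ uses with $\epsilon_{i,m}\le e^{-m(r_i-\delta)}$ for all $i$. Repeat this strategy independently forever. When interrupted, name the most frequent decision among the $N$ completed blocks.

An error requires at least $N/2$ wrong blocks, so its probability under $W^i$ is at most $2^N\epsilon_{i,m}^{N/2}$. This horizon-free method has exponents at least $r_i/2-3\delta/2$. Since $\delta$ is arbitrary, $r/2\in\mathcal R_{\rm hf}$. ∎

**Proof of (6).** A method for $M$ simple hypotheses also discriminates each pair. Hayashi's theorem in Section II therefore gives $C_{\rm ad}\le C_{\rm pair}$.

For the last inequality, divide the uses equally among the $\binom M2$ pairs. For each pair, repeat an input that is nearly optimal for $C_{ij}$, and apply the maximum likelihood test. Name the channel that wins all its comparisons, if there is one. The union bound gives $C_{\rm na}\ge C_{\rm pair}/\binom M2$. ∎

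Theorem 3 needs a standard change of measure.

**Lemma 3.** *Consider simple hypotheses and a strategy for $n\ge1$ uses. Let $Q_t$ be output distributions, depending on the past and on $x_t$, with $|\log(Q_t(y)/W^i_{x_t}(y))|\le2L$ for all $i,y$. Suppose that, on every history, at least two indices $i$ satisfy*

$$
z_i:=\sum_{t=1}^nD(Q_t\|W^i_{x_t})\le R.
$$

*Then $\sum_i\epsilon_{i,n}\ge\frac12\exp(-R-2L\sqrt{2Mn})$.*

*Proof.* Let $\mathbb P_i$ be the law of the history under $W^i$, and let $\mathbb Q$ be its law when the outputs are drawn from $Q_t$. Under $\mathbb Q$, the variable $\log(\mathbb Q/\mathbb P_i)-z_i$ is a sum of martingale differences, with total variance at most $4nL^2$. By Chebyshev's inequality, all $M$ of these variables are at most $2L\sqrt{2Mn}$ with $\mathbb Q$-probability at least $1/2$.

On each such history, any decision rejects an index $i$ with $z_i\le R$. For that index, $\mathbb P_i\ge\mathbb Q\exp(-R-2L\sqrt{2Mn})$. Summing over these histories proves the lemma. ∎

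**Proof of Theorem 3.** For $q\in\Delta$, define the distribution

$$
Q_{x,q}(y):=e^{H_x(q)}\prod_iW^i_x(y)^{q_i}.
$$

By (1), it satisfies the likelihood ratio condition of Lemma 3. Moreover,

$$
\sum_iq_iD(Q_{x,q}\|W^i_x)=H_x(q). \tag{21}
$$

At first, use $Q_t=Q_{x_t,p}$, and let $z_i(t)$ be the accumulated divergences. By (21), $p\cdot z(t)\le tE$. Let $k$ and $j$ index the smallest and second smallest coordinates of $z(t)$. Stop this phase at the first time $t\ge0$ such that

$$
z_j(t)-z_k(t)\ge\kappa(n-t).
$$

Such a time $t\le n$ exists. Fix $k$ and $j$ at that time, and put $m=n-t$. Each coordinate increases by at most $2L$ per step, so the difference on the left is at most $\kappa m+\kappa+2L$. Since $p\cdot z\ge z_j-p_k(z_j-z_k)$, we obtain

$$
z_j(t)\le tE+\kappa p_km+\kappa+2L,\qquad z_k(t)\le z_j(t)-\kappa m. \tag{22}
$$

For each later input $x$, let $\psi(s):=H_x(se_k+(1-s)e_j)$. Choose $s\in[0,1)$ maximizing $\psi(s)-\kappa s$ on $[0,1]$. This is possible because the value at $1$ does not exceed the value at $0$. Then $\psi'(s)\le\kappa$ and $s\psi'(s)=s\kappa$. Use the output distribution $Q=Q_{x,\,se_k+(1-s)e_j}$. Differentiation gives $\psi'(s)=D(Q\|W^k_x)-D(Q\|W^j_x)$. Together with (21) and (5), this yields

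$$
D(Q\|W^j_x)=\psi(s)-\kappa s\le E-\kappa p_k,\qquad D(Q\|W^k_x)\le E-\kappa p_k+\kappa.
$$

Adding these bounds over the remaining $m$ steps to (22), we find that both $z_j(n)$ and $z_k(n)$ are at most $nE+\kappa+2L$. Lemma 3 gives $C_{\rm ad}\le E$. ∎

## IX. Concluding remarks and future study

For finitely many channels with finite output sets and bounded likelihood ratios, we have determined the Chernoff and Hoeffding bounds of horizon-free adaptive methods. For two channels, the optimization runs over a point of an interval. For more channels, it runs over the walls of families of convex sets. Two features of the case $M=2$ are lost already at $M=3$: the exponent can be improved by adaptation, and it can be improved further by knowledge of the horizon.

Three questions remain. The first is to find a comparable formula for a known horizon. The second is to determine the supremum of $C_{\rm ad}/C_{\rm hf}$, which our results place between $21/20$ and $2$. The third is to remove condition (1), so as to include channels with different supports and pure quantum states.
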